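\documentclass[conference]{IEEEtran}
\usepackage{amsthm, amssymb, amsmath, enumitem, hyperref}
\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\begin{document}
\title{Locally Linear Matroids That Need Large Shares}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For all $n\ge2$ and $q\ge1$ we construct a matroid on $n+1$ points with two properties. On any $q$ subsets, its rank function agrees with that of a linearly representable matroid. Yet in every perfect secret sharing scheme for its port, linear or not, the average share is $\Omega(\sqrt n/(q^3\log^{16}n))$ times larger than the secret. So a matroid port can have information ratio at least $n^{1/2-o(1)}$ while the linear programming method returns the trivial bound $1$, even with symmetry constraints and with all information inequalities, known or unknown, in any fixed number of variables. The gap remains polynomial for all inequalities with at most $n^\varepsilon$ terms, for each fixed $\varepsilon<1/6$. The lower bound comes from a family of non-Shannon-type inequalities that we derive from the copy lemma. No computer is used in the proofs.
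\end{abstract}

\section{Introduction}
A secret sharing scheme \cite{B79,Sh79} is ideal if no share is larger than the secret. Only ports of matroids can have ideal schemes \cite{BD91}, and for these access structures Shannon-type inequalities give no nontrivial bound. Two questions arise. How large can the information ratio of a matroid port be? And how well can it be estimated by adding non-Shannon-type inequalities to a linear program?

G\"urp\i nar \cite{G22} combined the copy lemma with symmetries to obtain bounds up to $52/45$ for seven ports of matroids on eight points. As of 2024, all known lower bounds for general schemes on matroid ports were below $2$ \cite{BF24}. Polynomial growth follows from a recent result of Lasri on duality, see Section~\ref{ss:ss}.

We give explicit matroid ports on $n$ participants in which even the \emph{average} share must be $\sqrt n/\log^{O(1)}n$ times larger than the secret, in any perfect scheme. For every fixed $k$, these matroids can be chosen to satisfy all information inequalities and all linear rank inequalities in $k$ variables. Hence no finite list of inequalities, however it is extended in the future, approximates the information ratio within a factor $n^{1/2-\varepsilon}$.

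Section~\ref{s:ineq} contains the definitions, the new inequalities and the lower bound. In Section~\ref{s:local} we construct the matroids. Section~\ref{s:main} combines the two parts into the main theorem.

\section{Entropic Vectors and Information Inequalities}\label{s:ineq}
\subsection{Entropy Vectors}
All random variables have finite range, logarithms are binary, and $[m]=\{1,\dots,m\}$. The \emph{entropy vector} of a tuple $(X_e)_{e\in E}$ is the function $A\mapsto H((X_e)_{e\in A})$ on the subsets of $E$. It is a \emph{polymatroid}: it is monotone, submodular, and zero on $\varnothing$. An \emph{information inequality} is a homogeneous linear inequality satisfied by all entropy vectors. Its \emph{length} is the number of its nonzero coefficients. If we substitute arbitrary tuples for the variables of an inequality in $k$ variables, the result has length less than $2^k$.

A polymatroid is \emph{linear in characteristic $p$} if it has the form $A\mapsto\dim\sum_{e\in A}\Lambda_e$ for finite-dimensional subspaces $\Lambda_e$ over a field of characteristic $p$. For prime $p$ the field can be taken finite \cite{O92}. Such a polymatroid is therefore proportional to an entropy vector. Sums of polymatroids linear in characteristic $p$ are linear in characteristic $p$.

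\subsection{Non-Shannon-Type Inequalities}
The copy lemma goes back to Zhang and Yeung \cite{ZhY98} and was isolated in \cite{DFZ06}. We use the version with many copies over a common base, which underlies the book extensions of Csirmaz \cite{Cs14}.

\begin{lem}[Copy Lemma]\label{l:copy}
For any jointly distributed $V,W_1,\dots,W_k$ there exist $V',W'_1,\dots,W'_k$ such that each pair $(V',W'_i)$ is distributed as $(V,W_i)$, and the $W'_i$ are mutually independent given $V'$.
\end{lem}

Indeed, one samples $V'$ and then samples each $W'_i$ separately from its conditional distribution.

The next inequality is our main tool. Suppose that, for every $J\subseteq[m]$, some piece of information about $V$ is hidden from the parts $V_i$ with $i\in J$ taken together, but is almost known to each of the other parts. The inequality says that these $2^m$ pieces add up.

\begin{lem}\label{l:ineq}
Let $V$, $C$ and $(W_J)_{J\subseteq[m]}$ be jointly distributed. Let $V_1,\dots,V_m$ be functions of $V$, and write $V_J=(V_i)_{i\in J}$. Then
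\begin{multline}\label{eq:ineq}
\sum_{J\subseteq[m]}I(V:W_J|V_J,C)\\
\le H(V|C)+\sum_{J\subseteq[m]}\ \sum_{i\in[m]\setminus J}I(V:W_J|V_i,C).
\end{multline}
\end{lem}
\begin{proof}
We may assume that $C$ is constant, since the general case follows by averaging over its values. Each term depends only on the distribution of one pair $(V,W_J)$. By Lemma~\ref{l:copy} we may thus assume that the $W_J$ are independent given $V$.

If $Y$ is a function of $V$ and $\mathbf W$ is a tuple of some of the $W_J$, then
\[
I(V:\mathbf W|Y)=H(\mathbf W|Y)-\sum_{W_J\text{ in }\mathbf W}H(W_J|V).
\]
This quantity is subadditive in $\mathbf W$, and it does not increase when further functions of $V$ are added to $Y$.

For $0\le i\le m$ and $F\subseteq[i]$ put
\[
\mathbf W_{i,F}=(W_J)_{J\cap[i]=F},\qquad a(i,F)=I(V:\mathbf W_{i,F}|V_F).
\]
Let $i\ge1$, $F\subseteq[i-1]$ and $F'=F\cup\{i\}$. The tuple $\mathbf W_{i-1,F}$ consists of $\mathbf W_{i,F}$ and $\mathbf W_{i,F'}$. By the chain rule,
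\begin{align*}
&a(i-1,F)\\
&\quad=I(V_i:\mathbf W_{i-1,F}|V_F)+I(V:\mathbf W_{i-1,F}|V_{F'})\\
&\quad\ge I(V_i:\mathbf W_{i,F}|V_F)+a(i,F')\\
&\quad=a(i,F)+a(i,F')-I(V:\mathbf W_{i,F}|V_{F'})\\
&\quad\ge a(i,F)+a(i,F')-\sum_{J\cap[i]=F}I(V:W_J|V_i).
\end{align*}
As $F$ ranges over the subsets of $[i-1]$, every $J$ with $i\notin J$ occurs exactly once in the last sum. Summing over $F$ and then over $i$ gives
\[
a(0,\varnothing)\ge\sum_J a(m,J)-\sum_J\sum_{i\notin J}I(V:W_J|V_i).
\]
Finally, $a(0,\varnothing)\le H(V)$ and $a(m,J)=I(V:W_J|V_J)$.
\end{proof}

\subsection{Secret Sharing and Matroids}\label{ss:ss}
An \emph{access structure} $\Gamma$ is a monotone family of sets of participants, called \emph{authorized}. A (perfect) \emph{scheme} for $\Gamma$ consists of a secret $S$ with $H(S)>0$ and shares $(S_i)$ such that
\begin{equation}\label{eq:ss}
H(S|(S_i)_{i\in Y})=\begin{cases}0&\text{if }Y\in\Gamma,\\ H(S)&\text{otherwise.}\end{cases}
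\end{equation}
The \emph{information ratio} $\sigma(\Gamma)$ is the infimum of $\max_iH(S_i)/H(S)$ over all schemes.

A \emph{matroid} is an integer polymatroid $r$ in which every singleton has rank at most $1$. Its \emph{port} at a point $s$ of rank $1$ is the access structure on the other points in which $Y$ is authorized when $r(Y\cup\{s\})=r(Y)$.

\begin{definition}
A matroid is \emph{$q$-wise linear} if for any $q$ subsets of its ground set and any prime $p$, some matroid on the same ground set, linear in characteristic $p$, gives these subsets the same ranks.
\end{definition}

A $q$-wise linear matroid satisfies every information inequality of length at most $q$. It also satisfies every linear rank inequality of that length, including those valid in only one prime characteristic.

We denote by $\mathrm{LP}_q(\Gamma)$ the value of the following program. Its unknowns are $x$ and a function $h$ on the sets formed from the participants and the secret $s$. We minimize $x$ subject to
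\begin{enumerate}[label=(\roman*)]
\item $h(\{s\})=1$, and $h(\{i\})\le x$ for each participant $i$;
\item the equalities \eqref{eq:ss}, written for $h$;
\item the polymatroid (Shannon-type) constraints;
\item invariance of $h$ under the automorphisms of $\Gamma$;
\item all information inequalities of length at most $q$.
\end{enumerate}
The averaging argument of \cite{G22} justifies item (iv), so $\mathrm{LP}_q(\Gamma)\le\sigma(\Gamma)$. Item (v) includes everything that any number of copy steps can prove about $\lfloor\log q\rfloor$ tuples of variables.

Mart\'i-Farr\'e and Padr\'o \cite{MFP10} proved that every structure with $\sigma<3/2$ is a matroid port. The first port with $\sigma>1$ was found by Beimel, Livne and Padr\'o \cite{BLP08}. Better constants were obtained in \cite{FKMP20,GR19,G22,BF24}, among others.

Kapre \cite{K26} reports that Lasri \cite{L26} has found structures with $\sigma=1$ whose duals have polynomially growing ratio. By \cite{MFP10} these structures are matroid ports, and hence so are their duals. We therefore claim no priority for polynomial growth as such. We know \cite{L26} only through this report, which does not state the exponent.

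The limits of inequalities in few variables were studied by Csirmaz \cite{Cs97}, by Beimel and Orlov \cite{BO11}, and by Mart\'in, Padr\'o and Yang \cite{MPY16}. They prove linear or polynomial ceilings on the bounds that such inequalities can give. Those results do not exhibit structures whose true ratio exceeds the value of the program. Non-representable matroids that pass all bounded tests for representability appear in \cite{MNW14}.

We need one standard construction, due to Edmonds and Rota, together with Rado's transversal theorem (see \cite{O92,L77}).

\begin{lem}\label{l:expand}
Let $f$ be an integer polymatroid on $E$. Let $(P_e)_{e\in E}$ be disjoint finite sets, and write $P_A=\bigcup_{e\in A}P_e$. Then
\begin{equation}\label{eq:expand}
r(Y)=\min_{A\subseteq E}\bigl(f(A)+|Y\setminus P_A|\bigr)
\end{equation}
is a matroid on $P_E$. If $f$ is linear in characteristic $p$, then so is $r$.
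\end{lem}

In the linear case, each point of $P_e$ is represented by a generic vector of the subspace of $e$. We also note the following consequence of subadditivity. If $Y=\bigcup_{e\in A}Y_e$, where $Y_e\subseteq P_e$ and $|Y_e|\ge f(\{e\})$, then
\begin{equation}\label{eq:bundle}
r(Y)=f(A).
\end{equation}

\subsection{Access Structures with Blocks and Selectors}\label{ss:structure}
Fix $\ell\ge1$ and put
\[
N=2^\ell,\qquad M=2\ell(\ell+1),\qquad L=2M.
\]
The set $E$ consists of the secret $s$ and $2N$ disjoint \emph{groups}, each of size at most $L$.
\begin{itemize}
\item There are $N$ \emph{blocks} $B_t=D_t\cup T_t$, $t\in[N]$. Here $D_t$ is a copy of $[M]$, and $D_t[R]$ denotes the copy of $R\subseteq[M]$. The set $T_t$ has $2\ell$ further elements. In it we fix $N$ distinct subsets $T_{t,1},\dots,T_{t,N}$ of size $\ell$, called \emph{tags}.
\item There are $N$ \emph{selectors} $Z_j$, $j\in[N]$, each with $2M$ elements. In $Z_j$ we fix distinct subsets $Z_{j,U}$ of size $M$, one for each $U\subseteq[M]$.
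\end{itemize}
In both cases the subsets can be obtained by pairing the elements and taking one from each pair.

For $j\in[N]$ and subsets $U_1,\dots,U_j,R_1,\dots,R_N$ of $[M]$, consider the coalition
\begin{equation}\label{eq:coalition}
\bigcup_{i\le j}Z_{i,U_i}\ \cup\ \bigcup_{t\le N}\bigl(T_{t,j}\cup D_t[R_t]\bigr).
\end{equation}
We study access structures on $E\setminus\{s\}$ with the following property.
\begin{itemize}
\item[$(*)$] The coalition \eqref{eq:coalition} is authorized if and only if $R_t\not\subseteq U_j$ for every $t\in[N]$.
\end{itemize}
Thus the tags name a selector, this selector names a set $U_j$, and every block must supply an element outside $U_j$. A similar selection among conjunctions appears in Williamson's linear lower bound for general access structures \cite{W26}.

\subsection{A Lower Bound from the Copy Lemma}
In this subsection a subset of $E$ also denotes the tuple of its shares.

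\begin{prop}\label{p:lower}
Let $X=B_1\cup\dots\cup B_N$. Every scheme for an access structure with property $(*)$ satisfies
\[
H(X)\ge\frac{N(N-\ell)}{\ell+2}\,H(S).
\]
\end{prop}
\begin{proof}
We measure entropy in units of $H(S)$. We will show that, whatever the earlier selectors have chosen, the next one can reveal about $N/\ell$ new units about $X$, unless $H(X)$ is already large.

Fix $j$ and $U_1,\dots,U_{j-1}$. Put
\begin{gather*}
Z=(Z_{i,U_i})_{i<j},\qquad C=(Z,T_{1,j},\dots,T_{N,j}),\\
D=(D_1,\dots,D_N),\qquad W^U=(Z_{j,U},S),\\
\lambda=\max_{U\subseteq[M]}I(D:W^U|C).
\end{gather*}

Choose random subsets $A_1,\dots,A_\ell,R_1,\dots,R_N$ of $[M]$ independently, each as the set of values of $\ell+1$ independent uniform draws. These sets only index the inequalities that we average; entropies are computed with the sets fixed. For $J\subseteq[\ell]$ let $U(J)=\bigcup_{i\in J}A_i$, so that $|U(J)|\le M/2$. For $t\in[N]$ let
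\[
C_t=\bigl(C,\ (D_u)_{u<t},\ (D_u[R_u])_{u>t}\bigr).
\]
Apply Lemma~\ref{l:ineq} with $m=\ell$, $V=D_t$, $V_i=D_t[A_i]$ and $W_J=W^{U(J)}$:
\begin{multline}\label{eq:block}
\sum_J I\bigl(D_t:W^{U(J)}\big|D_t[U(J)],C_t\bigr)\le H(D_t|C_t)\\
+\sum_J\sum_{i\notin J}I\bigl(D_t:W^{U(J)}\big|D_t[A_i],C_t\bigr).
\end{multline}
We sum over $t$, take expectations, and estimate the three parts.

\emph{The left side.} Fix $t$ and $J$, and write $U=U(J)$. Each event $R_u\subseteq U$ has probability at most $2^{-\ell-1}=1/(2N)$. So with probability at least $1/2$ none of them occurs. In that case, by $(*)$, the coalition $(Z_{j,U},C_t,D_t)$ is authorized and $(Z_{j,U},C_t,D_t[U])$ is not. The term of $J$ is then at least
\[
I(D_t:S|Z_{j,U},D_t[U],C_t)=1.
\]
There are $N^2$ pairs $(t,J)$, so the left sides contribute at least $N^2/2$.

\emph{The entropy terms.} Since $C_t$ contains $D_1,\dots,D_{t-1}$, we have $\sum_tH(D_t|C_t)\le H(D)\le H(X)$.

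\emph{The remaining terms.} Fix $J$ and $i\notin J$. The sets $A_i$ and $R_t$ have the same distribution, and each is independent of $(U(J),(R_u)_{u>t})$. So replacing $A_i$ by $R_t$ in the last term of \eqref{eq:block} does not change its expectation. For every $U$ the chain rule gives
\begin{multline*}
\sum_tI\bigl(D_t:W^U\big|D_t[R_t],C_t\bigr)\\
=I\bigl(D:W^U\big|(D_t[R_t])_{t\le N},C\bigr)\le\lambda.
\end{multline*}
The inequality holds because each $D_t[R_t]$ is a function of $D$. There are $\ell N/2$ pairs $(J,i)$, so these terms contribute at most $\ell N\lambda/2$.

Altogether $N^2\le2H(X)+\ell N\lambda$. Let $U_j$ attain the maximum in the definition of $\lambda$. Since $X$ contains $D$ and the tags,
\begin{align*}
I(X:Z_{j,U_j}|Z)&\ge I(D:Z_{j,U_j}|C)\ge\lambda-1\\
&\ge\frac{N^2-2H(X)}{\ell N}-1.
\end{align*}
Choose $U_1,\dots,U_N$ successively in this way. As in the argument of \cite{Cs97}, the $N$ left sides add up to at most $H(X)$. Hence $\ell H(X)\ge N^2-2H(X)-\ell N$.
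\end{proof}

\section{Local Linearity}\label{s:local}
We now realize $(*)$ by a polymatroid in which each block has small rank and each selector in \eqref{eq:coalition} reveals only one unit about $X\cup\{s\}$. Fix $q\ge1$ and put $g=q(L+1)$. Note that $g\ge4$.

\subsection{The Rank Function}
The following notions refer to a set $A\subseteq E$.
\begin{itemize}
\item Block $t$ is \emph{overfull} if $|A\cap T_t|>\ell$. Selector $j$ is \emph{overfull} if $|A\cap Z_j|>M$.
\item A pair $(j,U)$ is \emph{active} if $A\cap Z_j=Z_{j,U}$.
\item Block $t$ \emph{accepts} $(j,U)$ if it is overfull, or if $A\cap T_t=T_{t,j}$ and $A\cap D_t\not\subseteq D_t[U]$.
\end{itemize}
Let $b_t(A)=0$ if block $t$ is overfull, and $b_t(A)=g\,|B_t\setminus A|$ otherwise. In the second case $b_t(A)>0$. Put
\[
\rho(A)=|\{s\}\setminus A|+\sum_tb_t(A).
\]
Let $\alpha(A)$ be the number of active pairs. Let $\beta(A)=1$ if $s\in A$ and some active pair is accepted by all blocks, and $\beta(A)=0$ otherwise. Set $\delta(A)=0$ if some selector is overfull, and otherwise
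\[
\delta(A)=\max\{0,\ \rho(A)-\alpha(A)+\beta(A)\}.
\]

For $G\subseteq E$ define
\[
c_G(A)=\sum_{i=1}^{|G|}\min\{|A\cap G|,i\}.
\]
If $k=|A\cap G|$, then $c_G(A)=k+\binom k2+k(|G|-k)$. So $c_G(A)$ also counts the subsets of $G$ of size one or two that meet $A$. This is the concave function used by Csirmaz \cite{Cs97} on the whole set of participants. We use it only inside the groups, where it is cheap.

Let $d_G=gL$ if $G$ is a block and $d_G=NgL$ if $G$ is a selector. Our function is
\begin{equation}\label{eq:f}
f(A)=\delta(\varnothing)-\delta(A)+\kappa(A),
\end{equation}
where $\kappa=\sum_Gg\,d_G\,c_G$ and the sum runs over all groups.

\subsection{Linear Models for Few Sets}
Call a function $f'$ on the subsets of $E$ \emph{stable} if, for each group $G$, changing $A$ inside $G$ changes $f'(A)-\kappa(A)$ by at most $d_G$.

\begin{prop}\label{p:model}
For each group $G$, let $\mathcal L_G$ be a family of at most $g$ subsets of $G$. Call $A\subseteq E$ \emph{listed} if $A\cap G\in\mathcal L_G$ for every group $G$. For every prime $p$ there is a stable polymatroid $f'$ on $E$, linear in characteristic $p$, that agrees with $f$ on all listed sets.
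\end{prop}
\begin{proof}
\emph{Step 1: a subspace for each subset of a group.}
Call a pair $(j,U)$ \emph{relevant} if $Z_{j,U}\in\mathcal L_{Z_j}$. For each $j$ there are at most $g$ relevant pairs. Consider the space
\[
\mathcal V=\langle v_s\rangle\oplus Q_1\oplus\dots\oplus Q_N,\qquad \dim Q_t=g\,|B_t|,
\]
with a fixed ordered basis in each $Q_t$. Its dimension is $\delta(\varnothing)\le NgL$. For each $t$ and each relevant pair take a vector $v^t_{j,U}\in Q_t$. The coordinates of all these vectors are independent indeterminates over $\overline{\mathbb F}_p$, and we work over the field that they generate.

Let $A\subseteq B_t$. If the block is overfull, put $\varphi(A)=Q_t$. Otherwise all pairs that it accepts have the same $j$, so it accepts $k\le g$ relevant pairs. Let $\varphi(A)$ be spanned by the $k$ corresponding vectors $v^t_{j,U}$ and the first $g|A|-k$ basis vectors of $Q_t$. (If $A=\varnothing$, then $k=0$.) In both cases $\varphi(A)$ has codimension $b_t(A)$ in $Q_t$.

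Let $A\subseteq Z_j$. If the selector is overfull, put $\varphi(A)=\mathcal V$. If $A=Z_{j,U}$ for a relevant pair, let $\varphi(A)$ be spanned by
\[
z_{j,U}=v_s+\sum_tv^t_{j,U}.
\]
In all other cases put $\varphi(A)=0$.

On each group $G$, the map $\varphi$ takes values inside a fixed space of dimension at most $d_G$, and $\varphi(\varnothing)=0$. It is also monotone. For selectors this is clear. In a block, adding an element keeps all accepted pairs accepted. If the block does not become overfull, then $g|A|$ grows by $g$ and $k$ grows by at most $g$.

For $A\subseteq E$, let $\Lambda(A)$ be the span of the following: the vector $v_s$ if $s\in A$, and all the spaces $\varphi(A')$ with $A'\in\bigcup_G\mathcal L_G$ and $A'\subseteq A$. Define
\[
f'(A)=\dim\Lambda(A)+\kappa(A).
\]
This function is stable, by the bound $d_G$ above.

\emph{Step 2: $f'=f$ on listed sets.}
Let $A$ be listed. By monotonicity, each group $G$ contributes exactly $\varphi(A\cap G)$ to $\Lambda(A)$. We must show that $\Lambda(A)$ has codimension $\delta(A)$ in $\mathcal V$. This is clear if a selector is overfull, so assume that none is.

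Factor out the spaces $\varphi(A\cap B_t)$, and also $v_s$ if $s\in A$. The quotient has $\rho=\rho(A)$ coordinates: $b_t(A)$ for block $t$, and one for $v_s$ if $s\notin A$. All $\alpha=\alpha(A)$ active pairs are relevant. Write the images of their vectors $z_{j,U}$ as the rows of an $\alpha\times\rho$ matrix.

The column of $v_s$, if present, consists of ones. In the columns of block $t$, a row is zero if the block accepts its pair. All other entries in block columns are algebraically independent. Indeed, the quotient maps are defined over the field generated by the vectors $v^t_{j,U}$ for which block $t$ accepts $(j,U)$. Over that field, these entries are linearly independent linear forms in the remaining indeterminates.

Two different permutations differ in at least two columns, so no cancellation occurs in any minor. By K\H{o}nig's theorem, the rank is the least number of rows and columns that cover all nonzero entries.

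A block that is not overfull accepts at most one active pair. Hence every column has at most one zero. A cover must therefore use all the columns, or all the rows, or all rows but one together with the columns where that row is nonzero. A row is entirely zero exactly when $s\in A$ and all blocks accept its pair. So the rank is $\min\{\rho,\alpha-\beta(A)\}$, and the codimension is $\delta(A)$.

\emph{Step 3: $f'$ is linear.}
We assign vectors to the elements of $E$, starting with $v_s$ for $s$. For each group $G$, each $A'\in\mathcal L_G$ and each vector $v$ in a basis of $\varphi(A')$, we share $v$ additively among $A'$. That is, all elements of $A'$ but one receive new independent vectors outside $\mathcal V$, and the last receives $v$ minus their sum.

Any $|A'|-1$ of these vectors are independent modulo $\mathcal V$, and all $|A'|$ together span $v$. Different sharings use different new dimensions. So the vectors held by a set $A$ have rank $\dim\Lambda(A)$ plus one term
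\[
u_{A'}(A)=\min\{|A\cap A'|,\ |A'|-1\}
\]
for each sharing.

The function $c_G-u_{A'}$ is a linear polymatroid. Indeed, $c_G-c_{A'}$ counts the subsets of $G$ of size one or two that meet $A$ and are not contained in $A'$, so it is a sum of matroids of rank one. And $c_{A'}-u_{A'}$ is a sum of uniform matroids, which are representable over any infinite field.

For each sharing we add a representation of $c_G-u_{A'}$ in new dimensions. This turns its term $u_{A'}$ into $c_G$. A group $G$ has at most $g\,d_G$ sharings. Adding further copies of $c_G$ brings their number to exactly $g\,d_G$, and the resulting rank function is $f'$.
\end{proof}

\begin{lem}\label{l:f}
The function $f$ is a stable integer polymatroid. It satisfies $f(\{s\})=1$, and $f(\{e\})\le2gL\,d_G$ for each element $e$ of a group $G$. If $A$ is a coalition \eqref{eq:coalition}, then $f(A\cup\{s\})=f(A)$ if and only if $R_t\not\subseteq U_j$ for all $t$.
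\end{lem}
\begin{proof}
Each polymatroid axiom and each instance of stability involves at most four sets. Since $g\ge4$, these sets can be listed, and Proposition~\ref{p:model} applies. The value at $s$ follows from \eqref{eq:f}. Stability gives $f(\{e\})\le d_G+g\,d_G|G|\le2gL\,d_G$.

In a coalition $A$ of the form \eqref{eq:coalition} nothing is overfull. So $\rho(A\cup\{s\})\ge N\ge j=\alpha(A)$, and the maximum in the definition of $\delta$ is attained by its second argument for both $A$ and $A\cup\{s\}$. Therefore
\[
f(A\cup\{s\})-f(A)=1-\beta(A\cup\{s\}).
\]
Because of the tags, the only active pair that a block can accept is $(j,U_j)$. Block $t$ accepts it exactly when $R_t\not\subseteq U_j$.
\end{proof}

\subsection{From the Polymatroid to a Matroid}
One value of the rank function \eqref{eq:expand} depends on all values of $f$. The strict concavity of $c_G$ lets us restrict the minimum to a few subsets of each group.

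\begin{prop}\label{p:local}
For any choice of the sets $P_e$, the matroid $r$ obtained from $f$ by \eqref{eq:expand} is $q$-wise linear.
\end{prop}
\begin{proof}
Let $Y_1,\dots,Y_q\subseteq P_E$ and a prime $p$ be given. For $i\in[q]$, a group $G$ and $A\subseteq G$, put
\[
\psi_{i,G}(A)=g\,d_G\,c_G(A)+|Y_i\cap P_{G\setminus A}|.
\]
Let $\mu$ be the minimum of $\psi=\psi_{i,G}$, and let $\mathcal L_{i,G}$ consist of the sets $A$ with $\psi(A)\le\mu+d_G$.

This family is a chain. To see this, take $A,A'$ in it. The second summand of $\psi$ is modular, so the counting description of $c_G$ gives
\begin{align*}
2\mu&\le\psi(A\cup A')+\psi(A\cap A')\\
&=\psi(A)+\psi(A')-g\,d_G\,|A\setminus A'|\,|A'\setminus A|.
\end{align*}
If $A$ and $A'$ were incomparable, the right side would be at most $2\mu+(2-g)d_G<2\mu$.

Thus $\mathcal L_G=\bigcup_i\mathcal L_{i,G}$ has at most $q(L+1)=g$ members. Let $f'$ be given by Proposition~\ref{p:model} for these families. Let $r'$ be the matroid obtained from $f'$ by \eqref{eq:expand}; it is linear in characteristic $p$.

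Suppose that $A$ attains the minimum defining $r(Y_i)$ or the one defining $r'(Y_i)$. If $A\cap G\notin\mathcal L_{i,G}$ for some $G$, replace $A\cap G$ by a minimizer of $\psi_{i,G}$. The summand $\psi_{i,G}$ drops by more than $d_G$. By stability, the rest of the expression grows by at most $d_G$. This contradicts minimality. So both minima are attained on listed sets, where $f=f'$. Hence $r(Y_i)=r'(Y_i)$.
\end{proof}

\subsection{A Sanity Check}
\begin{rem}
Proposition~\ref{p:lower} uses only Shannon-type inequalities and \eqref{eq:ineq}. So $f$ should violate \eqref{eq:ineq} when $\ell$ is large, and this can be seen directly. Take $m=\ell$, $V=D_N$, $V_i=D_N[\{i\}]$ and $W_J=Z_{1,J}\cup\{s\}$. Let $C$ consist of all tags $T_{t,1}$ and of $D_1,\dots,D_{N-1}$. Computed with $f$, every term on the left of \eqref{eq:ineq} is $1$, and every mutual information on the right is $0$. The inequality would thus give $2^\ell\le f(D_N)\le g^2L^3$, which is false for fixed $q$ and large $\ell$.
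\end{rem}

\section{Main Results}\label{s:main}
\begin{thm}[Main Result]\label{t:main}
There is an absolute constant $c>0$ with the following property. For all $n\ge2$ and $q\ge1$ there is a matroid on $n+1$ points, with a port $\Gamma_{n,q}$, such that:
\begin{itemize}
\item the matroid is $q$-wise linear;
\item $\mathrm{LP}_q(\Gamma_{n,q})=1$;
\item every perfect scheme for $\Gamma_{n,q}$ satisfies
\[
\frac1n\sum_{i=1}^nH(S_i)\ \ge\ \frac{c\,\sqrt n}{q^3\log^{16}n}\,H(S).
\]
\end{itemize}
\end{thm}
\begin{proof}
For a given $\ell$, apply \eqref{eq:expand} to $f$ with $P_s=\{s\}$ and $|P_e|=2Ng^2L^2$ for every $e\ne s$. The port at $s$ has
\[
n_\ell=N(3M+2\ell)\cdot2Ng^2L^2=\Theta(q^2\ell^{10}N^2)
\]
participants. Here and below, the implied constants are absolute.

If $n<n_1=O(q^2)$, the claimed factor is at most $1$ for small $c$, and a matroid of $n+1$ parallel points suffices. Otherwise take the largest $\ell$ with $n_\ell\le n$, and add $n-n_\ell$ points to $P_e$ for one selector element $e$. The ratio $n_{\ell+1}/n_\ell$ is bounded, so $n=\Theta(q^2\ell^{10}N^2)$. Let $r$ be this matroid and $\Gamma_{n,q}$ its port at $s$.

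The first claim is Proposition~\ref{p:local}.

For the second claim, $h=r$ and $x=1$ satisfy items (i), (ii), (iii) and (v) of the program. These constraints define a convex set that is invariant under the automorphisms of the port. As in \cite{G22}, the average of $r$ over this group satisfies (iv) as well. So the value is at most $1$. It is at least $1$ because items (i)--(iii) force $h(\{i\})\ge1$ for each member $i$ of a minimal authorized set.

For the third claim, take any scheme for the port. For each block element $e$, split $P_e$ into $N$ parts $P_e^1,\dots,P_e^N$ of size $2g^2L^2$. Fix $k\in[N]$. Give each block element $e$ the shares of $P_e^k$, and each selector element $e$ the shares of $P_e$. By Lemma~\ref{l:f}, every $e$ receives the shares of at least $f(\{e\})$ points. By \eqref{eq:bundle} and Lemma~\ref{l:f}, this is a scheme for an access structure with property $(*)$. Proposition~\ref{p:lower} gives
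\[
\sum_{e\in X}\ \sum_{i\in P^k_e}H(S_i)\ge\frac{N(N-\ell)}{\ell+2}H(S)\ge\frac{N^2}{6\ell}H(S).
\]
Different values of $k$ involve disjoint sets of points on the left. Summing over $k$ yields $\sum_iH(S_i)\ge N^3H(S)/(6\ell)$. It remains to substitute $N=\Theta(\sqrt n/(q\ell^5))$ and to use $\ell\le\log n$.
\end{proof}

Taking $q=2^k$ or $q=\lceil n^\varepsilon\rceil$ gives the following.

\begin{cor}
For every fixed $k$ there are matroid ports on $n$ participants with $\sigma=\Omega(\sqrt n/\log^{16}n)$ for which the constraints \emph{(i)--(iv)}, together with all substitution instances of all information inequalities in $k$ variables, give only the bound $1$.

For every fixed $0<\varepsilon<1/6$ there are matroid ports with $\sigma=\Omega(n^{1/2-3\varepsilon}/\log^{16}n)$ for which the same holds with all information inequalities of length at most $n^\varepsilon$.
\end{cor}

\begin{rem}
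The instances of \eqref{eq:ineq} used in Proposition~\ref{p:lower} have length $O(N\ell)=O(\sqrt n)$. So for the ports in the second part of the corollary, inequalities of polynomial length are both necessary and sufficient to prove a nontrivial bound. Since the proof uses only linear inequalities, the bound also holds for limits of entropy vectors that satisfy \eqref{eq:ss}.
\end{rem}

\begin{rem}
Our matroids have large rank, and we do not determine the exact ratio of their ports. The theorem gives no new bound for the eight-point matroids of \cite{G22}. Nor does it limit programs that, as in \cite{GR19,G22}, apply the copy lemma directly to the whole family of shares, since such programs can encode long inequalities. It shows that on large matroids long inequalities can gain a polynomial factor over all short ones.
\end{rem}

\begin{thebibliography}{99}
\bibitem{B79} \emph{Safeguarding Cryptographic Keys}, G. Robert Blakley, AFIPS National Computer Conference, 1979.
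\bibitem{BD91} \emph{On the Classification of Ideal Secret Sharing Schemes}, Ernest F. Brickell, Daniel M. Davenport, Journal of Cryptology, volume 4, 1991.
\bibitem{BF24} \emph{Optimizing Extension Techniques for Discovering Non-Algebraic Matroids}, Michael Bamiloshin, Oriol Farr\`as, arXiv:2406.18359, 2024.
\bibitem{BLP08} \emph{Matroids Can Be Far from Ideal Secret Sharing}, Amos Beimel, Noam Livne, Carles Padr\'o, Theory of Cryptography Conference, 2008.
\bibitem{BO11} \emph{Secret Sharing and Non-Shannon Information Inequalities}, Amos Beimel, Ilan Orlov, IEEE Transactions on Information Theory, volume 57, 2011.
\bibitem{Cs97} \emph{The Size of a Share Must Be Large}, L\'aszl\'o Csirmaz, Journal of Cryptology, volume 10, 1997.
\bibitem{Cs14} \emph{Book Inequalities}, L\'aszl\'o Csirmaz, IEEE Transactions on Information Theory, volume 60, 2014.
\bibitem{DFZ06} \emph{Six New Non-Shannon Information Inequalities}, Randall Dougherty, Christopher Freiling, Kenneth Zeger, ISIT 2006.
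\bibitem{FKMP20} \emph{Improving the Linear Programming Technique in the Search for Lower Bounds in Secret Sharing}, Oriol Farr\`as, Tarik Kaced, Sebasti\`a Mart\'in, Carles Padr\'o, IEEE Transactions on Information Theory, volume 66, 2020.
\bibitem{G22} \emph{Symmetries in Linear Programming for Information Inequalities}, Emirhan G\"urp\i nar, arXiv:2201.11656, 2022.
\bibitem{GR19} \emph{How to Use Undiscovered Information Inequalities: Direct Applications of the Copy Lemma}, Emirhan G\"urp\i nar, Andrei Romashchenko, ISIT 2019.
\bibitem{K26} \emph{Duality Can Increase the Complexity of Perfect Secret Sharing}, Sarvesh Kapre, arXiv:2612.42440, 2026.
\bibitem{L26} \emph{Complexity and Duality of Perfect Secret-Sharing Schemes}, O. Lasri, Hexagon 2612.06235v1, 2026 (as cited in \cite{K26}).
\bibitem{L77} \emph{Flats in Matroids and Geometric Graphs}, L\'aszl\'o Lov\'asz, Combinatorial Surveys, Academic Press, 1977.
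\bibitem{MFP10} \emph{On Secret Sharing Schemes, Matroids and Polymatroids}, Jaume Mart\'i-Farr\'e, Carles Padr\'o, Journal of Mathematical Cryptology, volume 4, 2010.
\bibitem{MNW14} \emph{Is the Missing Axiom of Matroid Theory Lost Forever?}, Dillon Mayhew, Mike Newman, Geoff Whittle, Quarterly Journal of Mathematics, volume 65, 2014.
\bibitem{MPY16} \emph{Secret Sharing, Rank Inequalities, and Information Inequalities}, Sebasti\`a Mart\'in, Carles Padr\'o, An Yang, IEEE Transactions on Information Theory, volume 62, 2016.
\bibitem{O92} \emph{Matroid Theory}, James G. Oxley, Oxford University Press, 1992.
\bibitem{Sh79} \emph{How to Share a Secret}, Adi Shamir, Communications of the ACM, volume 22, 1979.
\bibitem{W26} \emph{Secret Sharing at the Shannon Ceiling}, Christopher Williamson, arXiv:2608.17047, 2026.
\bibitem{ZhY98} \emph{On Characterization of Entropy Function via Information Inequalities}, Zhen Zhang, Raymond W. Yeung, IEEE Transactions on Information Theory, volume 44, 1998.
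\end{thebibliography}
\end{document}
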